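\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tail}{\overline{\Phi}}
\allowdisplaybreaks
\title{Error bounds uniform in the block length for the reference distributions of Maurer's universal test and its variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maurer's universal test and its variants due to Coron and to Yamamoto and Liu compute p-values from normal distributions.
Hikima, Iwasaki and Umeno proved asymptotic normality when the block length $L$ is fixed and the number $K$ of tested blocks tends to infinity.
We prove error bounds whose constants do not depend on $L$.
For all three tests with at least $2^L$ initialization blocks, the error of the distribution function is $O(K^{-1/2})$, and the true and normal tail probabilities at $x$ standard deviations differ by a factor $\exp(O((1+x^3)/\sqrt K))$ for $0\le x\le c\sqrt K$.
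For Maurer's and Coron's tests, we show that these orders are optimal as uniform bounds.
For these two tests we also allow any number $Q$ of initialization blocks, and prove that asymptotic normality holds if and only if $K\min\{1,(Q+K)/2^L\}\to\infty$.
\end{abstract}

\section{Introduction}
Cryptographic systems and stochastic simulations depend on the quality of their random bits.
A generator is commonly examined with a suite of statistical tests, such as NIST SP800-22 \cite{NIST}.
Each test turns a statistic into a p-value by means of a reference distribution, which is usually only an approximation of the true null distribution.
A generator is rejected when the p-value is small, so the approximation must be accurate in the tails as well as in the center.

We study Maurer's universal test \cite{Maurer}, one of the tests of SP800-22.
It cuts a sequence into $Q+K$ blocks of $L$ bits and averages, over the last $K$ blocks, the logarithm of the distance to the previous occurrence of the same block.
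Coron \cite{Coron} replaced the logarithm by a harmonic sum, and Yamamoto and Liu \cite{YL} proposed to bias the bits before applying Coron's test.
The variance of Maurer's statistic was found by Coron and Naccache \cite{CN}.
Hikima, Iwasaki and Umeno \cite{HIU} found the variance for Yamamoto and Liu's test.
They also proved a central limit theorem for fixed $L$ and $K\to\infty$, without a rate \cite[Theorems 4.1 and 4.2]{HIU}.
In the opposite regime, Johnson \cite[Proposition 3.5]{Johnson} obtained a central limit theorem for the stationary, time-reversed form of Maurer's statistic when $K\to\infty$ and $KL2^{-L}\to0$.\footnote{Theorem 1.2 of \cite{Johnson} is stated for biased sources too, with the normalization $\sqrt{K\pi^2/6}$. This omits the fluctuation of the information content of the blocks: by Theorem \ref{thm:biased} below, the order for biased bits is $\sqrt{KL}$. We use no result of \cite{Johnson}.}
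For fixed $L$, a rate can be sought from general theorems on weakly dependent stationary sequences, such as Jirak's \cite{Jirak}, but the constants then depend on $L$.
Savelov \cite{Savelov} gave Berry--Esseen type inequalities for other statistics of SP800-22, which are built from windows of fixed length.

Two problems remain.
First, the summands are dependent over a range of order $2^L$, and the recommended values $Q=10\cdot2^L$ and $K=1000\cdot 2^L$ are of the same order.
Neither of the two central limit theorems covers this regime.
Second, neither says anything about the relative error of small p-values.

We solve both problems.
Let $Y$ be the standardized statistic of any of the three tests, let $\Phi$ be the standard normal distribution function, and let $\tail=1-\Phi$.
For all $L$ and all $Q\ge2^L$, Theorems \ref{thm:fair} and \ref{thm:biased} give
\begin{align*}
\sup_x\left|\Pr[Y\le x]-\Phi(x)\right|\le\frac{C}{\sqrt K},\qquad
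\left|\ln\frac{\Pr[\pm Y>x]}{\tail(x)}\right|\le C\,\frac{1+x^3}{\sqrt K},
\end{align*}
the latter for $K\ge C$ and $0\le x\le c\sqrt K$.
The constants are absolute for Maurer's and Coron's tests, and depend only on the bias for Yamamoto and Liu's test.
These are the classical bounds for $K$ independent summands; the long range of dependence costs nothing in the order.
For Maurer's and Coron's tests we treat every $Q\ge0$ and determine all sequences $(L,Q,K)$ along which $Y$ is asymptotically normal (Theorem \ref{thm:sharp}).

The main step is to bound the logarithm of the moment generating function in a complex disc.
We use a condition of Koteck\'y--Preiss type \cite{KP} and Dobrushin's inductive method for polymer models \cite{Dobrushin,BFP}.
That method does not apply directly, because all block values compete for the same positions and the weights of disjoint polymers do not factorize.
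We add a second induction which removes this competition one position at a time, in the spirit of Lindeberg's replacement method.
The lower bound for the variance uses Hoeffding's projection idea \cite{Hoeffding}, and the passage to tail probabilities is Cram\'er's change of measure, as in \cite{Statulevicius} and \cite[Chapter XVI]{Feller}.

Section 2 recalls the tests.
Section 3 estimates the moment generating function, and Section 4 the variance.
Section 5 proves the error bounds and their sharpness, and Section 6 concludes.

\section{The three tests and their statistics}
\subsection{Maurer's test and Coron's test}
Let $L\ge1$, $Q\ge0$ and $K\ge1$ be integers with $Q+K\ge2$, and let $b_1,\dots,b_{Q+K}\in\{0,1\}^L$ be the blocks of the tested sequence.
Put $A_n=n-s$, where $s$ is the largest index less than $n$ with $b_s=b_n$, and $s=0$ if there is none.
The test statistic is $S/(K\ln2)$, where
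\begin{align}
S=\sum_{n=Q+1}^{Q+K}g(A_n),\qquad
g(m)=\begin{cases}\ln m&\text{(Maurer)},\\ \sum_{j=1}^{m-1}1/j&\text{(Coron)}.\end{cases}
\end{align}
In both cases $g$ is increasing and concave on $\mathbb N$, and
\begin{align}\label{eq:g}
0\le g(m)-\ln m\le1,\qquad 2g(2m)-g(m)-g(3m)\ge\ln\tfrac43 .
\end{align}
For Coron's $g$, the last inequality follows by comparing $\sum_{j=m}^{2m-1}(\frac1j-\frac1{j+m})$ with the integral over $[m,2m]$.
Everything below holds for both choices of $g$.

\subsection{Yamamoto and Liu's test}
This test keeps each bit $1$ with probability $\alpha$, independently, and changes it to $0$ otherwise.
It then computes Coron's statistic.
Thus we cover the null hypotheses of all three tests by assuming that the bits are independent and equal to $1$ with probability $p\in(0,1)$, where $p=1/2$ or $p=\alpha/2$.
We write
\begin{align}
w_a=\Pr[b_n=a],\quad \sigma^2=\Var[S],\quad Y=\frac{S-\E S}{\sigma},\quad
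K_*=K\min\left\{1,\frac{Q+K}{2^L}\right\}.
\end{align}
Note that $K_*=K$ when $Q\ge 2^L$.
Unless stated otherwise, $c$ and $C$ denote positive constants which may change from line to line and depend only on $p$.
In Sections 3, 4.1 and 5.2 they are absolute.

\section{Estimation of the moment generating function}
Let $\xi_{t,i}\in\{0,1\}$ be a random array with columns $t=1,\dots,Q+K$ and finitely many rows $i$.
We call it \emph{sparse} if its columns are i.i.d., each column contains at most two ones, and
\begin{align}
w_i:=\Pr[\xi_{t,i}=1]>0,\qquad \Pr[\xi_{t,i}=\xi_{t,j}=1]\le2w_iw_j\quad(i\ne j).
\end{align}
Then $\sum_iw_i\le2$.
The main example is $\xi_{t,a}=\one\{b_t=a\}$, with $a$ ranging over any set of block values.
Two ones in a column will be needed only for $p\ne1/2$.

\subsection{Patterns in a sparse array}
A \emph{pattern} $\pi$ is a pair $(\pi^0,\pi^1)$ of disjoint sets of cells $(t,i)$.
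Let $\one_\pi$ be the indicator that $\xi=0$ on $\pi^0$ and $\xi=1$ on $\pi^1$, and put
\begin{align}
\|\pi\|=\prod_{(t,i)\in\pi^1}2w_i\prod_{(t,i)\in\pi^0}e^{-w_i/4}.
\end{align}
Two patterns \emph{meet} if they have a cell in common, and are \emph{disjoint} otherwise.
Consider a finite indexed family of nonempty patterns $\gamma$, called \emph{polymers}, each lying in a single row $i(\gamma)$ and carrying a weight $h_\gamma\in\mathbb C$.
For a subfamily $\Lambda$, define
\begin{align}
W(\Lambda)=\sum_{\substack{\Gamma\subset\Lambda\\ \text{pairwise disjoint}}}\ \prod_{\gamma\in\Gamma}h_\gamma\one_\gamma,\qquad Z(\Lambda)=\E W(\Lambda).
\end{align}

\begin{lem}\label{lem:polymer}
Let the array be sparse and let $\varepsilon=1/100$.
Suppose there are numbers $D_\gamma\ge0$ such that $q_\gamma=|h_\gamma|\,\|\gamma\|e^{D_\gamma}$ satisfies
\begin{align}\label{eq:cond}
\sum_{\gamma:\,(t,i)\in\gamma^1}q_\gamma\le\varepsilon w_i,\qquad
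\sum_{\gamma:\,(t,i)\in\gamma^0}q_\gamma\le\varepsilon,\qquad
2\sum_{\gamma'\text{ meets }\gamma}q_{\gamma'}\le D_\gamma
\end{align}
for all cells and all polymers.
Then, for every $\Lambda$, we have $Z(\Lambda)\ne0$ and $|Z(\Lambda)/Z(\Lambda\setminus\{\gamma\})-1|\le q_\gamma$ for all $\gamma\in\Lambda$.
\end{lem}

\begin{proof}
For a set $V$ of columns, let $\E_V$ refer to the array with independent columns in which the columns in $V$ have their original law, while all other entries are independent Bernoulli variables with means $w_i$.
Put $Z_V=\E_VW$.
We prove the following two statements by induction on $|V|$.
\begin{itemize}
\item[(I)] The conclusion of the lemma holds for $Z_V$.
\item[(II)] $|\E_V[\one_\pi W(\Lambda)]|\le\|\pi\|\,|Z_V(\Lambda)|$ whenever $\pi$ is disjoint from all members of $\Lambda$.
\end{itemize}
The lemma is (I) for the set of all columns.
Let $\Lambda_\Gamma$ consist of the members of $\Lambda$ that are disjoint from all members of $\Gamma$.
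Since $q_\gamma\le\varepsilon$, we have $(1-q_\gamma)^{-1}\le e^{2q_\gamma}$.
If (I) holds for all subfamilies of $\Lambda$, then removing polymers one at a time and using the third condition in (\ref{eq:cond}) gives
\begin{align}\label{eq:remove}
|Z_V(\Lambda_\Gamma)|\le|Z_V(\Lambda)|\prod_{\gamma\in\Gamma}e^{D_\gamma}.
\end{align}

\emph{Step 1: (II) implies (I) for the same $V$.}
We use induction on $|\Lambda|$, starting from $Z_V(\emptyset)=1$.
By (II), and by (\ref{eq:remove}) for $\Lambda\setminus\{\gamma\}$,
\begin{align*}
|Z_V(\Lambda)-Z_V(\Lambda\setminus\{\gamma\})|=\left|h_\gamma\E_V[\one_\gamma W(\Lambda_{\{\gamma\}})]\right|\le q_\gamma|Z_V(\Lambda\setminus\{\gamma\})|.
\end{align*}
This gives (I).
It remains to prove (II) for $V$, assuming (I) and (II) for its proper subsets.

\emph{Step 2: the influence of one column.}
Let $u\in V$ and $V'=V\setminus\{u\}$.
Let $\pi$ be disjoint from the members of $\Lambda$ and have no cell in column $u$.
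Let $G(y)$ be the $\E_V$-expectation of $\one_\pi W(\Lambda)$ over the other columns when column $u$ is set equal to $y$.
A polymer $\gamma$ has at most one cell in column $u$.
If it has one, then $\one_\gamma$ is the product of $\one_{\gamma^-}$, where $\gamma^-$ is $\gamma$ without this cell, and one of the factors
\begin{align*}
y_i=w_i+(y_i-w_i),\qquad 1-y_i=(1-w_i)-(y_i-w_i),\qquad i=i(\gamma).
\end{align*}
Expand these factors, and let $\Gamma$ be the set of polymers for which the second term is chosen.
Disjoint polymers use different cells, so choosing the first term for all the remaining polymers amounts to averaging their factors under $\E_{V'}$.
Hence
\begin{align}\label{eq:expand}
G(y)=\sum_\Gamma\prod_{\gamma\in\Gamma}\left(\pm h_\gamma(y_{i(\gamma)}-w_{i(\gamma)})\right)
\E_{V'}\Big[\one_\pi\prod_{\gamma\in\Gamma}\one_{\gamma^-}\cdot W(\Lambda_\Gamma)\Big],
\end{align}
where $\Gamma$ runs over the sets of pairwise disjoint members of $\Lambda$ having a cell in column $u$.
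The patterns $\pi$ and $\gamma^-$ $(\gamma\in\Gamma)$ are disjoint from each other and from the members of $\Lambda_\Gamma$.
By (II) and (\ref{eq:remove}) for $V'$, the expectation in (\ref{eq:expand}) has modulus at most $\|\pi\|\,|Z_{V'}(\Lambda)|\prod_{\gamma\in\Gamma}\|\gamma^-\|e^{D_\gamma}$.
By (\ref{eq:cond}), the sum of $|h_\gamma|\,\|\gamma^-\|e^{D_\gamma}$ over the polymers containing a given cell $(u,i)$ is at most $\varepsilon/2+e^{1/4}\varepsilon\le2\varepsilon$.
If $y$ has at most two ones, then $\sum_i|y_i-w_i|\le4$, so
\begin{align*}
\prod_i(1+2\varepsilon|y_i-w_i|)-1\le e^{8\varepsilon}-1<\delta:=0.09 .
\end{align*}
Thus, with $G_0$ denoting the term $\Gamma=\emptyset$,
\begin{align*}
|G_0|\le\|\pi\|\,|Z_{V'}(\Lambda)|,\qquad |G(y)-G_0|\le\delta\|\pi\|\,|Z_{V'}(\Lambda)|.
\end{align*}
For the empty pattern $G_0=Z_{V'}(\Lambda)$, and averaging over $y$ gives $|Z_V(\Lambda)|\ge(1-\delta)|Z_{V'}(\Lambda)|$.
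Return to general $\pi$ and put $\overline G=\E_V[\one_\pi W(\Lambda)]$, which is the average of $G(y)$.
Since $\frac{1+\delta}{1-\delta}<2e^{-1/2}$ and $\frac{2\delta}{1-\delta}<\frac12$, we obtain
\begin{align}\label{eq:G}
|G(y)|\le2e^{-1/2}\|\pi\|\,|Z_V(\Lambda)|,\qquad |G(y)-\overline G|\le\tfrac12\|\pi\|\,|Z_V(\Lambda)|.
\end{align}

\emph{Step 3: proof of (II).}
We use induction on the number of columns of $V$ in which the pattern has a cell.
If there is none, its indicator is independent of $W(\Lambda)$, and (II) follows from $w_i\le 2w_i$ and $1-w_i\le e^{-w_i/4}$.
Otherwise, split the pattern into its nonempty part $\pi_u$ in a column $u\in V$ and the rest $\pi$.
We have to show that
\begin{align}\label{eq:goal}
|\E_V[\one_{\pi_u}G(\xi_u)]|\le\|\pi_u\|\,\|\pi\|\,|Z_V(\Lambda)|,
\end{align}
where $\xi_u$ is column $u$.
Suppose first that $\pi_u$ prescribes $j\ge1$ ones.
By sparseness and $\sum_iw_i\le2$,
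\begin{align*}
\E_V\one_{\pi_u}\le2^{j-1}\prod_{(u,i)\in\pi_u^1}w_i\le\tfrac12e^{1/2}\|\pi_u\|,
\end{align*}
and the first inequality in (\ref{eq:G}) gives (\ref{eq:goal}).
Suppose next that $\pi_u$ prescribes only zeros, in a set $I_0$ of rows.
A column has at most two ones, so $\beta:=1-\E_V\one_{\pi_u}\ge\frac12\sum_{i\in I_0}w_i$.
We have
\begin{align*}
\E_V[\one_{\pi_u}G(\xi_u)]=(1-\beta)\overline G-\E_V\left[(1-\one_{\pi_u})(G(\xi_u)-\overline G)\right].
\end{align*}
By the induction hypothesis for $\pi$ and by (\ref{eq:G}), the modulus is at most $(1-\beta/2)\|\pi\|\,|Z_V(\Lambda)|$.
Since $1-\beta/2\le\exp(-\frac14\sum_{i\in I_0}w_i)=\|\pi_u\|$, we again get (\ref{eq:goal}).
\end{proof}

\subsection{Sums over return times}
For a sparse array, put $A_{n,i}=n-s$, where $s$ is the largest index less than $n$ with $\xi_{s,i}=1$, and $s=0$ if there is none.
Define
\begin{align}
\nu_{n,i}=\min\{n,1/w_i\},\qquad \rho_{n,i}(m)=1+|\ln(m/\nu_{n,i})|.
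\end{align}
A \emph{return sum with scales} $d_i>0$ is a complex random variable
\begin{align}
F=\sum_i\sum_{n=Q+1}^{Q+K}\xi_{n,i}f_{n,i}(A_{n,i}),\qquad |f_{n,i}(m)|\le d_i\rho_{n,i}(m)\quad(1\le m\le n),
\end{align}
where the functions $f_{n,i}$ are deterministic.
For any random variable $F$, we write $\Psi_F(z)$ for the branch of $\ln\E e^{zF}$ that vanishes at $0$.

\begin{lem}\label{lem:mgf}
There is an absolute constant $\eta\in(0,1/4]$ with the following property.
Let $F$ be a return sum and $d=\max_id_i$.
Then $\E e^{zF}\neq0$ for $|z|<2\eta/d$, and
\begin{align}\label{eq:mgf}
\big|\Psi_F^{(r)}(z)\big|\le r!\,K\sum_iw_i(d_i/\eta)^r\qquad(|z|\le\eta/d,\ r\ge0).
\end{align}
If $f_{n,i}(n)=0$ and $w_i(Q+K)\le1$ for all $n$ and $i$, then $w_i$ in (\ref{eq:mgf}) can be replaced by $Cw_i^2(Q+K)$.
\end{lem}

\begin{proof}
A \emph{chain} in row $i$ is a sequence $\gamma=(t_0<t_1<\dots<t_j)$ with $j\ge1$, $t_0\ge0$, $t_1>Q$ and $t_j\le Q+K$.
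Its pattern prescribes ones at the positive $t_l$, and zeros at all other positions strictly between $t_0$ and $t_j$.
Its weight is
\begin{align*}
h_\gamma=\prod_{l=1}^jh(t_{l-1},t_l),\qquad h(s,n)=e^{zf_{n,i}(n-s)}-1.
\end{align*}
We take the chains as polymers.
The variable $e^{zF}$ is the product of $1+h_\gamma\one_\gamma$ over all chains with $j=1$.
Expand this product and, in each nonzero term, glue together the chains of a row that share an endpoint.
Every set of pairwise disjoint chains whose patterns occur is obtained exactly once.
Therefore $e^{zF}=W(\Lambda)$ for the family $\Lambda$ of all chains.

We verify (\ref{eq:cond}) in a row with $|z|d_i<2\eta$, and drop the index $i$.
Let $m=n-s$ and $y=wm$.
Since $m\le n$, we have $m/\nu_n\le\max\{1,y\}$ and $\nu_n/m\le1/y$.
By convexity,
\begin{align}\label{eq:h}
|h(s,n)|\le e^{2\eta\rho_n(m)}-1\le4\eta e^{\rho_n(m)/2}\le C\eta\max\{y,1/y\}^{1/2}.
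\end{align}
If $s=0$, then $\nu_n\le m$, so the maximum can be replaced by $\max\{1,y\}$.
Put $k(s,n)=3we^{-y/8}|h(s,n)|$ for $n>Q$, and $k(s,n)=0$ for $n\le Q$.
Then
\begin{align*}
(1+y)k(s,n)\le C\eta w\,\psi(y),\qquad k(0,n)\le C\eta w,\qquad \psi(y):=y^{-1/2}e^{-y/16}.
\end{align*}
The function $\psi$ is decreasing, so $\sum_{m\ge1}w\psi(wm)\le\int_0^\infty\psi<\infty$.
Also, for given $t$, fewer than $m$ pairs satisfy $s<t<n$ and $n-s=m$.
Thus we can fix $\eta$ so small that, with $\lambda=\varepsilon/40$,
\begin{align}\label{eq:k}
\sum_sk(s,n)\le\lambda,\quad\sum_nk(s,n)\le\lambda,\quad k(0,n)\le\lambda w,\quad w\!\!\sum_{s,n:\,s<t<n}\!\!k(s,n)\le\lambda .
\end{align}
Choose $D_\gamma=1+w(t_j-t_0)/8$, and put $u_0=1$ and $u_t=2w$ for $t\ge1$.
Since $2e^{w/4}\le3$,
\begin{align*}
q_\gamma\le e\,u_{t_0}\prod_{l=1}^jk(t_{l-1},t_l).
\end{align*}
Let $U_t$ be the sum of $u_{t_0}\prod_lk(t_{l-1},t_l)$ over all increasing sequences ending at $t$, including the one with $j=0$.
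Then $U_0=1$ and $U_t=u_t+\sum_{s<t}U_sk(s,t)$.
Induction with (\ref{eq:k}) gives $U_t-u_t\le5\lambda w$ and $U_t\le4w$ for $t\ge1$.
The products of $k$ along the nonempty continuations to the right of a given point sum to at most $\lambda/(1-\lambda)\le2\lambda$, and to at most $2$ if the empty continuation is included.
Hence
\begin{align*}
\sum_{\gamma:\,(t,i)\in\gamma^1}q_\gamma&\le e(5\lambda w\cdot2+2w\cdot2\lambda)\le\varepsilon w,\\
\sum_{\gamma:\,(t,i)\in\gamma^0}q_\gamma&\le2e\sum_{s,n:\,s<t<n}U_sk(s,n)\le2e(\lambda+4\lambda)\le\varepsilon.
\end{align*}
A chain that meets $\gamma$ either has a one in a cell of $\gamma$ or has a zero at $t_j$.
The sum of $q$ over such chains is therefore at most $\varepsilon w(t_j-t_0+1)+\varepsilon\le D_\gamma/2$.
This proves (\ref{eq:cond}).

Now order the rows so that $d_i$ is nondecreasing, and build $\Lambda$ by adding one chain at a time, row after row.
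Let $\ell_i(z)$ be the sum of the principal logarithms of the successive ratios of $Z$ while the chains of row $i$ are added.
Only rows up to $i$ are present at this stage.
So Lemma \ref{lem:polymer} shows that $\ell_i$ is analytic in $|z|<2\eta/d_i$ and satisfies
\begin{align*}
|\ell_i(z)|\le2\sum_{\gamma\text{ in row }i}q_\gamma\le2\varepsilon Kw_i
\end{align*}
there, because each chain has a one in one of the last $K$ columns.
We have $\Psi_F=\sum_i\ell_i$ in $|z|<2\eta/d$.
Cauchy's estimate for $\ell_i$ on a disc of radius $\eta/d_i$ gives (\ref{eq:mgf}).

Under the additional assumptions, $k(0,n)=0$ and $\nu_n=n$.
The second inequality in (\ref{eq:h}) then bounds the sum of $q_\gamma$ over a row by
\begin{align*}
e\sum_{n>Q}\sum_{1\le s<n}4w\,k(s,n)\le Cw^2\sum_{n>Q}\sum_{m<n}(n/m)^{1/2}\le Cw^2K(Q+K),
\end{align*}
which gives the last assertion.
\end{proof}

\section{The order of the variance}
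\subsection{Contribution of pairs of blocks}
\begin{lem}\label{lem:pairs}
If $p=1/2$, then $\sigma^2\ge cK_*$.
For any $p$, if $Q\ge1$, then $\sigma^2\ge cK\sum_aw_a^2(1-w_a)^2$.
\end{lem}

\begin{proof}
For $T\subset\{1,\dots,Q+K\}$, put $\mathcal S(T)=\sum_{n\in T,\,n>Q}g(n-n^-)$, where $n^-$ is the predecessor of $n$ in $T\cup\{0\}$.
Then $S=\sum_a\mathcal S(T_a)$ with $T_a=\{n:b_n=a\}$.
Fix $t>Q$ and $s=t-m$ with $1\le m\le t/2$.
For $T$ not containing $s$ or $t$, let
\begin{align*}
J(T)=\mathcal S(T\cup\{s\})+\mathcal S(T\cup\{t\})-\mathcal S(T)-\mathcal S(T\cup\{s,t\}).
\end{align*}
If $T$ has a point between $s$ and $t$, then $J(T)=0$.
Otherwise, let $s-l$ be the last point of $T\cup\{0\}$ before $s$, and $t+j$ the first point of $T$ after $t$.
Then
\begin{align*}
J(T)=g(m+l)-g(m)-[g(m+l+j)-g(m+j)],
\end{align*}
where the bracket is absent if $T$ has no point after $t$.
Since $g$ is increasing and concave, this is nonnegative, nondecreasing in $l$ and $j$, and only larger without the bracket.
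By (\ref{eq:g}) and $s\ge m$, it is at least $\ln\frac43$ if $T$ avoids the open interval $(s-m,t+m)$.
Hence
\begin{align}\label{eq:J}
J_a:=\E J(T_a\setminus\{s,t\})\ge(1-w_a)^{3(m-1)}\ln\tfrac43 .
\end{align}

With $\xi_{t,a}=\one\{b_t=a\}$, the conditional mean $\E[S\mid b_s,b_t]$ is the sum of a function of $b_s$, a function of $b_t$, and $-\sum_aJ_a\xi_{s,a}\xi_{t,a}$.
The variable $\chi_{s,t}=\sum_a(\xi_{s,a}-w_a)(\xi_{t,a}-w_a)$ has conditional mean zero given either of the two blocks.
So the variables $\chi_{s,t}$ are centered and mutually orthogonal, and
\begin{align*}
\E\chi_{s,t}^2=\sum_a\omega_a,\qquad \E[S\chi_{s,t}]=-\sum_aJ_a\omega_a,
\end{align*}
where $\omega_a=\sum_{a'}\mathrm{Cov}[\xi_{t,a},\xi_{t,a'}]^2\ge w_a^2(1-w_a)^2$.
Bessel's inequality yields
\begin{align*}
\sigma^2\ge\sum_{(s,t)}\left(\min_aJ_a\right)^2\sum_aw_a^2(1-w_a)^2.
\end{align*}
The pairs with $m=1$ give the second assertion.
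If $p=1/2$, then the inner sum is at least $2^{-L}/4$, and (\ref{eq:J}) gives $J_a\ge4^{-3}\ln\frac43$ for $m\le2^L$.
The number of such pairs is $\sum_{t=Q+1}^{Q+K}\min\{2^L,\lfloor t/2\rfloor\}\ge cK\min\{2^L,Q+K\}$.
This gives the first assertion.
\end{proof}

\subsection{Biased bits and long blocks}\label{sec:trunc}
In this subsection $p\ne1/2$ and $Q\ge2^L$.
Put
\begin{align}
H_L=-\sum_aw_a\ln w_a,\qquad v_a=-\ln w_a-H_L,\qquad d_a=1+|v_a|.
\end{align}
The ratio $H_L/L$ depends only on $p$ and is less than $\ln2$.
The variable $v_{b_n}$ is a sum of $L$ i.i.d.\ bounded centered variables, each of variance $\tau=\tau(p)>0$.
Thus $\sum_aw_av_a^2=\tau L$ and
\begin{align}\label{eq:info}
\sum_aw_ae^{d_a/\sqrt L}\le C,\qquad
\sum_{a:\,d_a>M\sqrt L}w_ad_a^r\le CL^{r/2}e^{-M/2}\quad(M\ge0,\ 0\le r\le3).
\end{align}
For $n>Q$ we have $\ln n\ge H_L$, so $\ln\nu_{n,a}-H_L=\min\{\ln n-H_L,v_a\}$ has modulus at most $|v_a|$.
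By (\ref{eq:g}),
\begin{align}\label{eq:scale}
|g(m)-H_L|\le\rho_{n,a}(m)+|v_a|\le d_a\rho_{n,a}(m).
\end{align}
Hence the truncated sums
\begin{align}
S_M=\sum_{n=Q+1}^{Q+K}(g(A_n)-H_L)\,\one\{d_{b_n}\le M\sqrt L\},\qquad S_\infty=S-KH_L,
\end{align}
and their differences are return sums with scales $d_a$, on the corresponding sets of rows.

By (\ref{eq:info}) we can fix $M_0=M_0(p)\ge1$ such that $\mathcal T=\{a:d_a\le M_0\sqrt L\}$ satisfies
\begin{align}\label{eq:typ}
w(\mathcal T):=\sum_{a\in\mathcal T}w_a\ge\tfrac12,\qquad\sum_{a\notin\mathcal T}w_av_a^2\le\tau L/6 .
\end{align}
Let $b_n'=b_n$ if $b_n\notin\mathcal T$.
Otherwise draw $b_n'$ afresh from the law $w$ conditioned on $\mathcal T$.
Let $\mathcal G$ be the $\sigma$-field generated by the positions and values of the blocks outside $\mathcal T$.
Given $\mathcal G$, the sequences $b$ and $b'$ are independent and have the same law.
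Let $S'_{M_0}$ be the sum $S_{M_0}$ computed from $b'$.
For $a,a'\in\mathcal T$, we have $\Pr[b_n=a,b_n'=a']=w_aw_{a'}/w(\mathcal T)\le2w_aw_{a'}$.
Therefore the rows $\one\{b_t=a\}$ and $\one\{b'_t=a\}$, $a\in\mathcal T$, together form a sparse array, which we call the \emph{doubled array}.

\begin{lem}\label{lem:long}
There is $L_0=L_0(p)$ such that, for $L\ge L_0$ and $M_0\le M\le\infty$,
\begin{align*}
\Var[S_{M_0}-S'_{M_0}]\ge cKL,\qquad cKL\le\Var[S_M]\le CKL.
\end{align*}
\end{lem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:mgf} and (\ref{eq:info}).
For large $L$ we have $H_L+M_0\sqrt L\le L\ln2$, so $\nu_{n,a}=1/w_a$ for $a\in\mathcal T$ and $n>Q$.
Writing $g(m)-H_L=v_a+(g(m)-\ln\nu_{n,a})$, we get
\begin{align*}
S_{M_0}-S'_{M_0}=\sum_{n=Q+1}^{Q+K}(v_{b_n}-v_{b'_n})+F,
\end{align*}
where $F$ is a return sum with scales $1$ in the doubled array.
Lemma \ref{lem:mgf} gives $\Var[F]\le CK$.
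The terms of the first sum are independent.
By $\sum_aw_av_a=0$, the Cauchy--Schwarz inequality and (\ref{eq:typ}), each has variance
\begin{align*}
2\sum_{a\in\mathcal T}w_av_a^2-\frac2{w(\mathcal T)}\Big(\sum_{a\notin\mathcal T}w_av_a\Big)^2\ge\frac53\tau L-\frac23\tau L=\tau L.
\end{align*}
The triangle inequality in $L^2$ proves the first assertion for large $L$.
Finally, $S_M-S_{M_0}$ is $\mathcal G$-measurable, so
$\Var[S_M]\ge\E\,\Var[S_{M_0}\mid\mathcal G]=\frac12\Var[S_{M_0}-S'_{M_0}]$.
\end{proof}

\section{Accuracy of the reference distribution}
\subsection{From the generating function to the tails}
We need Cram\'er's argument in a form that permits a small zero-free disc.

\begin{lem}\label{lem:tilt}
For each $B\ge1$ there are $c,C>0$, depending only on $B$, with the following property.
Let $X$ be a bounded real random variable with mean $0$ and variance $1$.
Let $\Delta\ge C$ and $\sqrt\Delta/B\le R\le\Delta/B$, and suppose that
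\begin{itemize}
\item[(i)] $\E e^{zX}\ne0$ and $|\Psi_X'''(z)|\le B/\Delta$ for $|z|\le R$;
\item[(ii)] $|\E e^{(s+\ii t)X}|\le\exp(Bs^2-t^2/B)$ for real $s,t$ with $|s|\le R$ and $|t|\le\Delta/B$.
\end{itemize}
Then $\left|\ln(\Pr[\pm X>x]/\tail(x))\right|\le C(1+|x|^3)/\Delta$ for $-1\le x\le cR$.
\end{lem}

\begin{proof}
The assumptions also hold for $-X$, so we consider only $X$ and write $\Psi=\Psi_X$.
By (i), $|\Psi''(z)-1|\le B|z|/\Delta\le|z|/R$.
For $0\le x\le R/(8B)$, there is therefore $s\in[0,2x]$ with $\Psi'(s)=x$.
Put $\sigma_s^2=\Psi''(s)\in[\frac12,\frac32]$.
Taylor's formula gives
\begin{align}\label{eq:saddle}
s=x+O(x^2/\Delta),\quad s\sigma_s=x+O(x^2/\Delta),\quad\Psi(s)-sx=-x^2/2+O(x^3/\Delta).
\end{align}
Let $P_s$ be the probability measure with density $e^{sX-\Psi(s)}$, and let $\varphi$ be the characteristic function of $X-x$ under $P_s$.
For $|t|\le R/2$, the exponent in $\varphi(t)=\exp(\Psi(s+\ii t)-\Psi(s)-\ii tx)$ differs from $-\sigma_s^2t^2/2$ by at most $B|t|^3/(6\Delta)\le t^2/12$.
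Hence
\begin{align*}
|\varphi(t)-e^{-\sigma_s^2t^2/2}|\le C|t|^3e^{-t^2/6}/\Delta\qquad(|t|\le R/2).
\end{align*}
For $R/2\le|t|\le\Delta/B$, we have $s\le|t|/(2B)$.
Since $\Psi(s)\ge0$, (ii) gives $|\varphi(t)|\le e^{-t^2/(2B)}$ there.
Esseen's smoothing inequality \cite[Section XVI.3]{Feller} and $R^2\ge\Delta/B^2$ now yield
\begin{align}\label{eq:esseen}
\sup_y|P_s[X-x\le y]-\Phi(y/\sigma_s)|
\le C\int_{-\Delta/B}^{\Delta/B}\frac{|\varphi(t)-e^{-\sigma_s^2t^2/2}|}{|t|}\,dt+\frac C\Delta\le\frac C\Delta .
\end{align}
The case $x=s=0$ of (\ref{eq:esseen}) proves the lemma on $[-1,0]$.
For $x\ge0$, put $\mu(y)=e^{y^2/2}\tail(y)$.
The function $e^{-sy}\one\{y>0\}$ has total variation at most $2$, so
\begin{align*}
\Pr[X>x]=e^{\Psi(s)-sx}\int_{\{X>x\}}e^{-s(X-x)}dP_s=e^{\Psi(s)-sx}\left(\mu(s\sigma_s)+O(1/\Delta)\right).
\end{align*}
For $y\ge0$, the Mills ratio bounds $y\le\Phi'(y)/\tail(y)\le1+y$ give $\mu(y)\ge c/(1+y)$ and $|(\ln\mu)'(y)|\le1$.
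If $\Delta$ is large and $x/\Delta$ is small, the last bracket is thus $\mu(x)\exp(O((1+x^2)/\Delta))$.
Together with (\ref{eq:saddle}), this proves the lemma.
\end{proof}

\subsection{Unbiased case}
The following theorem covers Maurer's test and Coron's test.

\begin{thm}\label{thm:fair}
Let $p=1/2$.
There are absolute constants $c,C>0$ such that the following hold for all $L\ge1$, $Q\ge0$ and $K\ge1$ with $Q+K\ge2$.
\begin{itemize}
\item[(a)] We have $cK_*\le\sigma^2\le CK_*$ and $\E e^{zS}\ne0$ for $|z|\le c$.
For $r\ge2$, the $r$-th cumulant of $S$ has modulus at most $C^rr!K_*$.
\item[(b)] If $K_*\ge C$ and $0\le x\le c\sqrt{K_*}$, then
\begin{align}\label{eq:cramer}
\left|\ln\frac{\Pr[\pm Y>x]}{\tail(x)}\right|\le C\,\frac{1+x^3}{\sqrt{K_*}}.
\end{align}
\item[(c)] We have $\sup_x|\Pr[Y\le x]-\Phi(x)|\le C/\sqrt{K_*}$.
\end{itemize}
\end{thm}

\begin{proof}
Here $\nu_{n,a}$ does not depend on $a$.
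Take $f_{n,a}(m)=g(m)-\ln\nu_{n,a}$ if $Q+K>2^L$, and $f_{n,a}(m)=g(m)-g(n)$ otherwise.
By (\ref{eq:g}), the resulting return sum $F$ has scales $1$, and it differs from $S$ by a constant.
The two parts of Lemma \ref{lem:mgf} give $|\Psi_F^{(r)}(z)|\le Cr!\eta^{-r}K_*$ for $|z|\le\eta$.
With Lemma \ref{lem:pairs}, this proves (a).

Put $\Delta=\sqrt{K_*}$.
By the same bounds, there is an absolute $B_0\ge1$ such that $\Psi_Y$ is analytic and $|\Psi_Y'''|\le B_0/\Delta$ on $|z|\le\Delta/B_0$.
On this disc $|\Psi_Y(z)-z^2/2|\le|z|^2/6$, so $\mathrm{Re}\,\Psi_Y(s+\ii t)\le\frac23s^2-\frac13t^2$.
Lemma \ref{lem:tilt} with $B=3B_0$ and $R=\Delta/B$ proves (b).

In (c) we may assume that $K_*$ is large.
For $0\le x\le K_*^{1/6}$, (b) gives
$|\Pr[\pm Y>x]-\tail(x)|\le C(1+x^3)\tail(x)/\Delta\le C/\Delta$.
For larger $x$, both $\Pr[\pm Y>x]$ and $\tail(x)$ are at most $C\tail(K_*^{1/6})\le C/\Delta$ by monotonicity.
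\end{proof}

\subsection{Biased case}
Let $p\ne1/2$ and $Q\ge2^L$, so that $K_*=K$.
The largest scale $d_a$ is now of order $L$, whereas one summand has standard deviation of order $\sqrt L$.
So the disc of Lemma \ref{lem:mgf} is too small for the preceding proof.
We first treat the truncated sums of Section \ref{sec:trunc}.
Write $\widetilde S_M=S_M-\E S_M$, $\sigma_M^2=\Var[S_M]$ and $Y_M=\widetilde S_M/\sigma_M$.

\begin{lem}\label{lem:truncated}
There is $c_1=c_1(p)>0$ such that, for $L\ge L_0$, $K\ge C$ and $M_0\le M\le K^{1/4}$,
\begin{align*}
\left|\ln\frac{\Pr[\pm Y_M>x]}{\tail(x)}\right|\le C\,\frac{1+|x|^3}{\sqrt K}\qquad(-1\le x\le c_1\sqrt K/M).
\end{align*}
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:tilt} with $\Delta=\sqrt K$, $R=\sqrt K/(BM)$ and a large $B=B(p)$.
The required bounds on $R$ hold since $1\le M\le K^{1/4}$.
Lemma \ref{lem:mgf} and (\ref{eq:info}) give $|\Psi_{S_M}'''(z)|\le CKL^{3/2}$ for $|z|\le\eta/(M\sqrt L)$.
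With Lemma \ref{lem:long}, this proves (i).

For (ii), let $z=s+\ii t\ne0$.
Conditioning on $\mathcal G$ and using the Cauchy--Schwarz inequality, we get
\begin{align}
\big|\E e^{z\widetilde S_M}\big|^2
&\le\E e^{2s(\widetilde S_M-\widetilde S_{M_0})}\cdot\E\big|\E[e^{z\widetilde S_{M_0}}\mid\mathcal G]\big|^2\notag\\
&=\E e^{2s(\widetilde S_M-\widetilde S_{M_0})}\cdot\E e^{F-\E F},\qquad F:=zS_{M_0}+\bar zS'_{M_0}.\label{eq:double}
\end{align}
By Lemma \ref{lem:mgf} with $r=2$, the first factor is at most $e^{CKLs^2}$ for $2|s|\le\eta/(M\sqrt L)$.
The variable $F$ is a return sum in the doubled array, with scales $|z|d_a\le|z|M_0\sqrt L$.
If $|z|M_0\sqrt L\le\eta$, then Lemma \ref{lem:mgf} with $r=3$ and Taylor's formula for $\Psi_F$ on $[0,1]$ give
\begin{align*}
\ln\E e^{F-\E F}=\tfrac12\E[(F-\E F)^2]+O(KL^{3/2}|z|^3).
\end{align*}
The sum and the difference of $S_{M_0}$ and $S'_{M_0}$ are uncorrelated.
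By Lemma \ref{lem:long},
\begin{align*}
\E[(F-\E F)^2]=s^2\Var[S_{M_0}+S'_{M_0}]-t^2\Var[S_{M_0}-S'_{M_0}]\le KL(Cs^2-ct^2).
\end{align*}
If $|z|\sqrt L$ is below a small constant, the cubic error can be absorbed in these terms.
Thus (\ref{eq:double}) is at most $\exp(KL(Cs^2-ct^2))$ for $|s|\le c/(M\sqrt L)$ and $|t|\le c/\sqrt L$.
Rescaling by $\sigma_M$ gives (ii).
\end{proof}

The next theorem covers Yamamoto and Liu's test.

\begin{thm}\label{thm:biased}
Let $p\in(0,1)$ with $p\ne1/2$.
There are constants $c,C>0$, depending only on $p$, such that for all $L\ge1$, $Q\ge2^L$ and $K\ge1$ we have $cKL\le\sigma^2\le CKL$, and (b) and (c) of Theorem \ref{thm:fair} hold with $K_*=K$.
\end{thm}

\begin{proof}
If $L<L_0$, the scales $d_a$ are bounded and Lemma \ref{lem:pairs} gives $\sigma^2\ge cK$.
The proof of Theorem \ref{thm:fair} then applies with $F=S_\infty$.
Let $L\ge L_0$.
The variance bounds are in Lemma \ref{lem:long}, and (c) follows from (b) as before.
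To prove (b), let $K$ be large, let $0\le x\le c\sqrt K$ with $c$ small, and choose
\begin{align*}
M=\min\left\{K^{1/4},\ \frac{c_1\sqrt K}{2(1+x)}\right\}.
\end{align*}
Then $M\ge M_0$, and in both cases of the minimum
\begin{align}\label{eq:M}
e^{-M/4}\le CM^{-4}\le C(1+x^2)/K.
\end{align}
Put $T=S_\infty-S_M$.
Lemma \ref{lem:mgf} at $z=0$, together with (\ref{eq:info}) and (\ref{eq:M}), gives
\begin{align}\label{eq:T}
|\E T|\le C\sqrt L(1+x^2),\qquad
\left|\frac{\sigma}{\sigma_M}-1\right|\le\frac{\sqrt{\Var[T]}}{\sigma_M}\le Ce^{-M/4}\le C\,\frac{1+x^2}K.
\end{align}

We claim that
\begin{align}\label{eq:Ttail}
\Pr\left[|T|>C\sqrt L(1+x^2)\right]\le e^{-x^2}/K.
\end{align}
If $x\le K^{1/10}$, then $M=K^{1/4}$, and $\Pr[T\ne0]\le CKe^{-M/2}\le e^{-x^2}/K$ by (\ref{eq:info}).
For $x>K^{1/10}$, we use (\ref{eq:scale}) to write $|T|\le T_1+T_2$.
Here $T_1$ and $T_2$ are the sums of $|v_{b_n}|$ and of $\rho_{n,b_n}(A_n)$, respectively, over the $n>Q$ with $d_{b_n}>M\sqrt L$.
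Independence and (\ref{eq:info}) give $\ln\E e^{T_1/(2\sqrt L)}\le CKe^{-M/2}$.
Since $T_2$ is a return sum with scales $1$ on the rows with $d_a>M\sqrt L$, Lemma \ref{lem:mgf} with $r=0$ gives $\ln\E e^{\eta T_2}\le CKe^{-M/2}$.
By the Cauchy--Schwarz inequality and (\ref{eq:M}),
\begin{align*}
\ln\E e^{\eta|T|/(2\sqrt L)}\le C(1+x^2).
\end{align*}
If the constant in (\ref{eq:Ttail}) is large enough, Markov's inequality bounds the probability there by $e^{-2x^2}\le e^{-x^2}/K$.
This proves the claim.

We have $\sigma Y=\sigma_MY_M+T-\E T$ and $x\le\sqrt K$.
So (\ref{eq:T}) and (\ref{eq:Ttail}) imply, with $\theta=C(1+x^2)/\sqrt K$,
\begin{align}\label{eq:sandwich}
\Pr[Y_M>x+\theta]-e^{-x^2}/K\le\Pr[Y>x]\le\Pr[Y_M>x-\theta]+e^{-x^2}/K.
\end{align}
For large $K$ and small $c$ we have $\theta\le1+x$, so $x\pm\theta$ lie in the range of Lemma \ref{lem:truncated}.
Since $|(\ln\tail)'(y)|\le1+|y|$, that lemma gives
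\begin{align*}
\Pr[Y_M>x\pm\theta]=\tail(x)\exp\left(O\big((1+x^3)/\sqrt K\big)\right).
\end{align*}
After decreasing $c$, the right-hand side is at least a constant multiple of $e^{-x^2}$.
The additive errors in (\ref{eq:sandwich}) are therefore relative errors of order $1/K$.
This proves (\ref{eq:cramer}) for $Y$, and the same argument applies to $-Y$.
\end{proof}

\subsection{Stationary case and sharpness}
Theorems \ref{thm:fair} and \ref{thm:biased} also hold in the stationary case $Q=\infty$ of \cite{HIU}, with $K_*=K$.
Indeed, let $A_j^\infty$ be the distances in a two-sided i.i.d.\ sequence of blocks.
Then $(A_{Q+j})_{j\le K}$ has the law of $(\min\{A_j^\infty,Q+j\})_{j\le K}$, and $A_j^\infty$ has exponential tails.
For fixed $L$ and $K$, the law, the moments and the moment generating function of $S$ therefore converge as $Q\to\infty$.
All bounds, including those on the logarithm of the generating function, pass to the limit.

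\begin{thm}\label{thm:sharp}
Let $p=1/2$.
\begin{itemize}
\item[(a)] Along a sequence of triples $(L,Q,K)$, the variable $Y$ converges in law to $\mathcal N(0,1)$ if and only if $K_*\to\infty$.
\item[(b)] Let $Q=4^L$ and $\kappa=-2\zeta(3)/\zeta(2)^{3/2}$, where $\zeta$ is the Riemann zeta function. Then
\begin{align*}
\lim_{K\to\infty}\lim_{L\to\infty}\sqrt K\left(\Pr[Y\le0]-\tfrac12\right)=\frac{\kappa}{6\sqrt{2\pi}},\qquad
\lim_{K\to\infty}\lim_{L\to\infty}\frac{\Pr[Y>K^{1/6}]}{\tail(K^{1/6})}=e^{\kappa/6}.
\end{align*}
\end{itemize}
In particular, neither the uniform rate $K^{-1/2}$ nor the range $x=o(K^{1/6})$ in which the relative error tends uniformly to zero can be improved.
\end{thm}

\begin{proof}
Let $K$ be fixed, $L\to\infty$ and $Q/2^L\to\infty$.
The $K$ tested blocks are distinct with probability tending to one.
Given this, for integers $0\le m_j\le Q$, the event that $A_{Q+j}\ge j+m_j$ for all $j$ has probability
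\begin{align*}
\prod_{l\ge1}\left(1-2^{-L}\#\{j:m_j\ge l\}\right).
\end{align*}
This tends to $e^{-\sum_jy_j}$ if $2^{-L}m_j\to y_j$.
So the variables $2^{-L}A_{Q+j}$ converge jointly to independent standard exponential variables $E_j$.
Moreover, $g(m)-\ln m$ converges as $m\to\infty$, and the fourth moment of $S-\E S$ is bounded by Theorem \ref{thm:fair}(a).
Hence $Y$ converges in law to the standardization $Y_K^*$ of $\sum_{j\le K}\ln E_j$.

The variable $\ln E_1$ has a density and has moment generating function $\Gamma(1+z)$ near $0$, so its skewness is $\kappa\ne0$.
In particular, $Y_K^*$ is not normal.
For such i.i.d.\ summands, the Edgeworth expansion and Cram\'er's theorem \cite[Sections XVI.4 and XVI.7]{Feller} state that, as $K\to\infty$,
\begin{align*}
\Pr[Y_K^*\le x]=\Phi(x)+\frac{\kappa(1-x^2)\Phi'(x)}{6\sqrt K}+o(K^{-1/2}),\qquad
\frac{\Pr[Y_K^*>x]}{\tail(x)}\sim e^{\kappa x^3/(6\sqrt K)},
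\end{align*}
the latter when $x\to\infty$ and $x=o(K^{1/4})$.
This proves (b).

Sufficiency in (a) is Theorem \ref{thm:fair}(c).
If $K_*\not\to\infty$, we pass to a subsequence on which $K_*$ is bounded and one of the following holds.
\begin{enumerate}
\item $L$ is constant. Then $K\le2^LK_*$ is bounded.
With probability at least $2^{-LK}$, all blocks $b_n$ with $n\ge\max\{Q,1\}$ coincide, and then $S=0$.
\item $L\to\infty$ and $(Q+K)/2^L$ is bounded. Then $K(Q+K)/2^L$ is bounded, and so $K/2^L\to0$.
The event that no tested block equals an earlier block has probability at least $(1-K2^{-L})^{Q+K}$, which is bounded away from zero.
On this event $S$ is constant.
\item $L\to\infty$, $(Q+K)/2^L\to\infty$, and $K=K_*$ is constant.
Then $Y$ converges to $Y_K^*$.
\end{enumerate}
In the first two cases $Y$ has an atom whose mass is bounded away from zero, and in the third its limit is not normal.
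So $Y$ does not converge to $\mathcal N(0,1)$.
\end{proof}

\section{Conclusion}
For all three tests with $Q\ge2^L$, the normal reference distribution is as accurate, up to constants independent of $L$ and $Q$, as it is for a sum of $K$ independent variables.
This holds for the distribution function and for the relative error of tail probabilities.
For Maurer's and Coron's tests, the single quantity $K\min\{1,(Q+K)/2^L\}$ decides whether the statistic is asymptotically normal.
The results concern standardization by the exact mean and variance.
We have not optimized the constants, so certifying a numerical p-value at particular parameters would require further work.

\end{document}
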